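# WHEN COOPERATION HIDES THE SLOTS: A SHARP COMPUTATIONAL THRESHOLD FOR SOFTMAX-POOLED DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Slot decoders pool $k$ objects by a sum, by a maximum, or by a softmax whose temperature moves between the two. Both ends are known to be identifiable, and the additive end is regarded as the easy one to train. We show that for learning from images the order can be reversed, and we locate the transition. If objects are recognisable at $q$ grey levels, the critical logit margin between the winning slot and the others is $\frac12\log k+\log q$, up to a term of order $\log\log k$.

Above this margin, a histogram test decides which pixels belong to one object, from a number of images that does not depend on $k$. The slots must be independent, but the decoder need only be measurable. The proof rests on a decoupling inequality for occlusion whose range of exponents is sharp.

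Below this margin, an explicit family of smooth, identifiable decoders defeats every statistical-query learner of polynomial cost. For this family we determine the exponent of the cost, and the best error attainable at polynomial cost, as functions of the temperature. A variant is hard for all polynomial-time algorithms under a worst-case lattice assumption.

## 1 INTRODUCTION

Unsupervised disentanglement is impossible without an inductive bias (Hyvärinen & Pajunen, 1999; Locatello et al., 2019). Object-centric models place this bias in the operation that pools their slots. A sum identifies the slots under a condition on second derivatives (Lachapelle et al., 2023). Anonymous (2027) proves that a maximum does so too, and that it can express occlusion. That work treats the sum as easy to optimise and the maximum as hard, and trains by annealing from one to the other.

Identifiability says that the right solution is unique. It does not say that an algorithm can find it. Here we ask at which temperatures of the generating decoder the objects can be found efficiently.

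**The Mechanism.** Suppose the winner of a pixel leads by a logit margin $\mu$. Each losing slot then has relative weight at most $e^{-\mu}$. Independent losers largely average out, leaving a fluctuation of relative size $\sqrt k\,e^{-\mu}$. While this is below the resolution $1/q$, the scene behaves like one with hard occlusion, and hard occlusion creates little dependence between different objects. Once it exceeds $1/q$, it can encrypt the fine structure that ties an object's pixels together. The information is still present, but extracting it is expensive.

**Contributions.**

*Identifiable decoders can be unlearnable.* We give additive softmax-mask decoders with independent latents and orthogonal Jacobians whose slots need superpolynomial statistical-query cost (Theorem 9), and a variant that is hard under a lattice assumption (Theorem 10). To our knowledge these are the first computational lower bounds for identifiable slot decoders.

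*Occlusion decouples objects.* The pointwise mutual information across an occlusion boundary has exponential tails, uniformly in the number, shape and depth of the objects (Theorem 5). This identifies masks without invertibility (Corollary 6) and gives a test that works at finite temperature (Theorem 7).

*The critical margin.* The two sides meet at $\mu\approx\frac12\log k+\log q$ (Theorem 11). For $q=k^{o(1)}$, this is half the margin at which the winner outweighs $k-1$ equal losers.

## 2 Background & Literature Review

There are $k$ slots with latents $\mathbf z=(z_1,\dots,z_k)$ and $d$ features. Slot $i$ has a real *slot map* $g_{i,l}(z_i)$ and a real *score* $s_{i,l}(z_i)$ at feature $l$. The *winner* $w_l$ is the slot with the largest score, with ties broken by index. Balls $B(x,\varepsilon)$ are closed and taken in the maximum norm.

**Definition 1 (Decoders).** Put $p_{i,l}:=e^{\tau s_{i,l}}/\sum_je^{\tau s_{j,l}}$. The image $X$ is given by one of the following.

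(i) Max-mask decoder: $X_l=g_{w_l,l}$.

(ii) Softmax-mask decoder: $X_l=\sum_ip_{i,l}\,g_{i,l}$.

(iii) LSE decoder: $X_l=\frac1\tau\log\frac1k\sum_ie^{\tau g_{i,l}}$, with $s_{i,l}=g_{i,l}$.

The learner sees independent copies of a noisy image $Y$ with $\mathbb E|Y_l-X_l|\le\zeta$ for all $l$.

**Definition 2 (Hardened image and leak).** The *hardened image* is $\bar X_l:=\mathbb E[X_l\mid w_l,z_{w_l}]$. It is the image of a max-mask decoder with the same scores. The *leak* $\lambda$ is $0$ in case (i), where $\bar X=X$. In cases (ii) and (iii) it is given, respectively, by
$$\lambda^2:=4\max_l\mathbb E\sum_{j\ne w_l}p_{j,l}^2(g_{j,l}-X_l)^2,\qquad \lambda^2:=\frac4{\tau^2}\max_l\mathbb E\sum_{j\ne w_l}p_{j,l}^2 .$$

**Definition 3 (Cohesion).** For a feature set $T$, let $P_T$ be the law of $\bar X_T$ and put $m_T(x):=P_T(B(x_T,\varepsilon))$. The *cohesion* of a set $S$ with $|S|\ge2$ is
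$$\mathrm{Coh}_\varepsilon(S;x):=\min_{S=A\sqcup A',\ A,A'\neq\emptyset}\ \frac{m_S(x)}{m_A(x)\,m_{A'}(x)}.$$
$S$ is *mixed* in a scene if its features have at least two different winners.

The logarithm of the cohesion is the pointwise mutual information across the weakest cut of $S$, at resolution $\varepsilon$.

**Definition 4 (Statistical queries; Kearns, 1998).** An *SQ learner* adaptively chooses $n$ functions of the image with values in $[-1,1]$, and receives their expectations up to an adversarial error $t$. Its *cost* is $n/t^2$. It may be randomised, and its other computation is unrestricted.

This model includes moment methods and gradient descent with bounded, inexact population gradients, under any annealing schedule.

### 2.1 Literature Review

**Identifiability of slots.** Brady et al. (2023; 2024), Lachapelle et al. (2023) and Matthes et al. (2025) treat differentiable decoders. Anonymous (2027) treats max-mask decoders, assuming a homeomorphism between true and learned latents and that every object always remains visible with full rank. These results concern exact solutions and give no bound on computation.

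**Statistics of occlusion.** Grouping pixels by pointwise mutual information was proposed by Isola et al. (2014). Wolf et al. (2020) and Savarese et al. (2021) use related criteria. Pitkow (2010) and Mahncke et al. (2025) compute exact probabilities in specified dead leaves models. Our inequality holds for every model with independent slots. Its thinning step is the method of Clarkson & Shor (1989).

**Hardness of hidden periodic structure.** Learning a periodic function of a hidden direction is known to be hard (Song et al., 2017; Shamir, 2018; Bruna et al., 2021; Song et al., 2021). We build on that idea and on the correlation method for SQ lower bounds (Feldman et al., 2017). Identifiability requires curvature along every latent, so our instance has to hide a complete orthonormal frame. It does so with one set of slot maps for all temperatures.

## 3 From Identifiability to Learnability

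**Assumption B1 (Independent slots).** The $z_i$ are independent and take values in arbitrary measurable spaces. Slot maps and scores are measurable.

**Assumption B2 (Contrast).** $\operatorname{Var}X_l\le c^2$ for every $l$.

**Assumption B3 (Margin).** The decoder is a softmax mask, $\tau(s_{w_l,l}-s_{j,l})\ge\mu$ for all $l$ and $j\ne w_l$, and $\mathbb E\big[p_{w_l,l}^2\,\frac1k\sum_{j\ne w_l}(g_{j,l}-X_l)^2\big]\le c^2$ for all $l$.

**Notes on assumptions.** B1 allows identical objects, fully hidden objects and more objects than features. The number $c$ sets the unit of intensity. For a softmax mask with slot maps in $[0,1]$, one may take $c=1$. B3 is used only to bound the leak:
$$\lambda\le2c\sqrt k\,e^{-\mu}.\tag{1}$$
Theorem 7 is stated in terms of $\lambda$, so it also covers scores that cross continuously.

### 3.1 Occlusion Decouples Objects

**Theorem 5 (Across an occlusion boundary, the joint law is controlled by the product law).** *Assume B1.*

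1. *Let $A,A'$ be disjoint nonempty feature sets with $r$ features in total. Let $\mathrm{Sep}$ be the event that no slot wins a feature in both. For $0<a<\frac13$ and every Borel set $E$,*
$$\Pr\big(\mathrm{Sep},\ (\bar X_A,\bar X_{A'})\in E\big)\le\Big(\frac{1-a}{1-3a}\Big)^{(1-a)r/2}(P_A\otimes P_{A'})(E)^{a}.$$
2. *For $|S|=r$ and all $\varepsilon,\Gamma>0$,*
$$\Pr\big(S\text{ is mixed},\ \mathrm{Coh}_\varepsilon(S;\bar X)>\Gamma\big)\le5^r\,\Gamma^{-1/4}.$$
3. *For $a>\frac13$, part 1 fails with any constant, already for $k=2$ and $r=4$.*

The proof is in Appendix B. Visible parts of independent objects are dependent, because each is seen only when everything else lies behind it. The proof shows that this dependence is governed by the probability of being uncovered, and that a visible part is rarely one that was unlikely to be uncovered. The number of objects never enters.

Call $S$ *bound at* $x$ if $\mathrm{Coh}_{1/n}(S;x)\to\infty$ as $n\to\infty$. For a max-mask decoder this depends only on the law of the images. For smooth slot maps on open subsets of $\mathbb R^{n_i}$, let $O_i(\mathbf z)$ be the features that slot $i$ wins with nonzero gradient. As in Brady et al. (2023) and Anonymous (2027), slot $i$ is *irreducible at* $\mathbf z$ if, for every split of $O_i(\mathbf z)$ into two nonempty sets, the ranks of the two families of gradients sum to more than $n_i$.

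**Corollary 6 (The image law determines the masks).** *Consider a max-mask decoder satisfying B1.*

1. *Almost surely, no set bound at $X$ is mixed.*
2. *If the slot maps are $C^\infty$ and the latents have densities, then almost surely the sets bound at $X$ connect $O_i(\mathbf z)$, for every slot $i$ that is irreducible at $\mathbf z$.*

Proof in Appendix B. Part 1 applies to every such model with the same image law, whatever its number of slots and however irregular it is. None of them can split an irreducible object.

### 3.2 Learning at Finite Temperature

A *binding test* for a set $S$ receives training images and one fresh image. At level $C$, it *errs* if it accepts although $S$ is mixed in the fresh scene, or rejects although $\mathrm{Coh}_\varepsilon(S;\bar X)\ge C$ there.

**Theorem 7 (Binding needs a number of images that does not depend on the number of objects).** *For $r\ge2$ and $\eta\in(0,1)$ there is a constant $C=C(r,\eta)$, polynomial in $1/\eta$, with the following property. Assume B1 and B2, let $0<\varepsilon\le c$, and suppose $\lambda+\zeta\le\varepsilon/C$. For $|S|=r$, there is a test that uses only $\varepsilon$, $\eta$ and a histogram of $Y_S$ over $N\ge C(c/\varepsilon)^r$ training images, and errs at level $C$ with probability at most $\eta$.*

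Proof in Appendix C. The test thresholds the empirical cohesion. It needs no knowledge of $k$, $\tau$ or the decoder.

### 3.3 Identifiable Decoders That Cannot Be Learned

**Definition 8 (Helix decoders).** Let $k$ be even, $J$ an orthogonal $k\times k$ matrix with $J^\top=-J$, $\pi$ a permutation of $[k]$, and $\omega\ge1$. The latents are $\mathbf z\sim\mathcal N(0,I_k)$. There are $k$ *ramp* features and $k$ pairs of *phase* features.

- On ramp $i$ and pair $\pi(i)$, slot $i$ has score $1$ and outputs $z_i$ and $(\cos\omega z_i,\sin\omega z_i)$.
- Elsewhere it has score $0$. It outputs $\sqrt k\,J_{li}z_i$ on ramp $l\ne i$, and $0$ on the other pairs.

The slots are pooled by a softmax mask. The angle of each phase pair is observed with independent $\mathcal N(0,\beta^2)$ noise.

The margin is $\tau$, and the winner has weight $p:=e^\tau/(e^\tau+k-1)$. Define $\alpha\in(0,\pi/2)$, $Q$ and $\gamma$ by
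$$\tan\alpha=\sqrt k\,e^{-\tau},\qquad Q:=\cos\alpha\,I+\sin\alpha\,J,\qquad \gamma^2:=\omega^2\sin^2\alpha=\frac{\omega^2}{1+e^{2\tau}/k}.$$
The matrix $Q$ is orthogonal, and the ramps equal $(p/\cos\alpha)\,Q\mathbf z$. So an image is equivalent to the pair
$$u=Q\mathbf z,\qquad \theta_{\pi(i)}=\omega z_i+\beta\xi_i \pmod{2\pi},\qquad \xi\sim\mathcal N(0,I_k).\tag{2}$$
The learner knows everything except $J$ and $\pi$.

**Helix decoders are identifiable.** The scores are constant, so the decoder is additive at every $\tau$. It is an analytic embedding whose Jacobian has orthogonal columns of equal length. The $2k$ first and second derivatives of the slots' contributions are nonzero and pairwise orthogonal. Their linear independence is the sufficient nonlinearity condition of Lachapelle et al. (2023).

Below, *uniform* $J$ means $OJ_0O^\top$ for a fixed admissible $J_0$ and a Haar-distributed orthogonal $O$.

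**Theorem 9 (The cost of disentanglement as a function of temperature).** *Let $k$ be sufficiently large, $\tau\ge0$, $e^{-k/8}\le\beta\le1$, $0<\delta\le1$ and $\kappa:=\min\{\gamma^2,k/2\}$.*

1. *With unlimited time, $O(\delta^{-4}k\log(12\omega/\delta))$ images yield, with probability $0.99$, predictors of all $k$ latents, up to order, with mean squared error at most $\delta^2$.*
2. *An SQ learner of cost $200\,k^3\delta^{-2}e^{(\gamma+3)^2}$ yields such predictors.*

*Now let $\kappa\ge100\log(3k)$, let $J$ be uniform, and take any SQ learner of cost at most $k^{-2}e^{\kappa-\kappa^2/k}$. Its queries can be answered so that the following hold.*

3. *If it outputs $k$ functions $h_1,\dots,h_k$ of the image, then for every $\pi$, with probability at least $1-9/k$,*
$$\mathbb E(h_m\pm z_i)^2\ \ge\ \frac1{1+e^{2\tau}/k}-10\sqrt{\frac{\log k}k}\qquad\text{for all }m,i\text{ and both signs.}$$
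4. *If it outputs a test, the probability that the test accepts a fresh image, averaged over $J$, changes by at most $16/k$ when $\pi$ is changed.*

Proof in Appendix D. For $\log k\ll\gamma^2\ll k$, recovering the latents to error $1/k$ therefore has cost $\exp((1+o(1))\gamma^2)$ whenever the bound in part 3 exceeds $1/k$.

The error in part 3 is also sharp, because the untrained predictor $u_i\cos\alpha$ attains $\sin^2\alpha=1/(1+e^{2\tau}/k)$. For example, take $\omega=\log k$ and $\tau\le0.49\log k$. A nearly linear number of images determines every latent, yet no SQ learner of polynomial cost predicts any latent appreciably better than the constant $0$ does. Allowing a reparametrisation does not help. A disentangled scalar code is monotone in its latent, so matching its quantiles to a Gaussian would return $\pm z_i$.

**LSE decoders.** The lower bound transfers to LSE pooling at every finite inverse temperature $\tau'$. In the ramps, replace $z_i$ by a bounded smooth function with positive derivative that equals $z_i$ on $[-k,k]$. This changes the law by at most $2ke^{-k^2/2}$ in total variation, far below any tolerance allowed above. The slots' additive contributions $a_{i,l}$ are now bounded by some $b$. The LSE decoder with slot maps $\frac1{\tau'}\log(2b+a_{i,l})$ is a known featurewise bijection of their sum.

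The next result removes the restriction to statistical queries.

**Theorem 10 (Hardness for all efficient algorithms).** *Fix $a\ge2$ and $\delta>0$. Let $\omega=6k^{a+1}$ and $\beta=k^{-a}$, and let $\tau=\tau(k)\in[0,\log k]$ be efficiently computable. Perturb the ramp slot maps so that $u=M\mathbf z$ in (2), with $\|M-Q\|_{\mathrm{op}}\le2k^{-a}$, and let $\mathbf z\sim\mathcal N(0,(M^\top M)^{-1})$.*

*Suppose that for all large $k$ and all such decoders, a polynomial-time learner outputs, with probability at least $\delta$, a polynomial-time predictor of some $\pm z_i$ with mean squared error at most $\sin^2\alpha-\delta$. Then the lattice problems GapSVP and SIVP can be approximated within polynomial factors, in the worst case, in quantum polynomial time.*

Proof in Appendix E. These decoders remain additive, and their phase features alone give sufficient nonlinearity. The latent covariance is within $O(k^{-a})$ of the identity.

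### 3.4 The Critical Margin

Fix $r\ge2$ and $\eta\le1/10$, and take $C$ from Theorem 7. *Binding at margin $\mu$ and resolution $q\ge1$* is the following task. For every decoder satisfying B1 to B3, with $\varepsilon=c/q$ and $\zeta\le\varepsilon/(2C)$, test a given set of $r$ features so that the probability of erring at level $C$ is at most $\eta$.

**Theorem 11 (The critical margin is $\frac12\log k+\log q$).**

1. *If $\mu\ge\frac12\log k+\log q+\log(4C)$, the histogram test solves binding from $\lceil Cq^r\rceil$ images.*
2. *Let $r=2$, $\log k\le q\le k$ and $t_k\to\infty$. If*
$$\tfrac12\log k\ \le\ \mu\ \le\ \tfrac12\log k+\log q-\tfrac12\log\log k-t_k,$$
*then no SQ learner of cost polynomial in $k$ outputs a test that solves binding. This holds even on identifiable additive decoders.*

Proof in Appendix F. Smaller margins only enlarge the class of decoders, so they are hard as well.

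## 4 Conclusion

Sums and maxima both identify slots, but they differ in what an efficient learner can extract. Hard occlusion limits the dependence between objects however many there are. This persists down to a margin of about $\frac12\log k+\log q$. Below it, the rotational ambiguity of Gaussian latents can return as a computational obstacle, although the decoder's curvature has removed it statistically.

The positive results assume independent slots and recover the grouping of features, not the hidden parts of objects. The lower bounds concern worst-case decoders. The temperature throughout is that of the data. We do not prove that annealed gradient descent converges on data above the threshold, and that question remains open.

## REFERENCES

Anonymous. From cooperation to winner-takes-all: Identifiable slot disentanglement under max-pooling via annealed log-sum-exp. Submitted to ICLR, 2027.

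J. Brady, R. S. Zimmermann, Y. Sharma, B. Schölkopf, J. von Kügelgen, and W. Brendel. Provably learning object-centric representations. arXiv:2305.14229, 2023.

J. Brady, J. von Kügelgen, S. Lachapelle, S. Buchholz, T. Kipf, and W. Brendel. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784, 2024.

J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. *STOC*, 2021.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 4, 1989.

B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 64, 2017.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Netw.*, 12, 1999.

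P. Isola, D. Zoran, D. Krishnan, and E. H. Adelson. Crisp boundary detection using pointwise mutual information. *ECCV*, 2014.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45, 1998.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

S. Mahncke, M. Ott, L. C. Reining, and T. S. A. Wallis. Ideal observer for segmentation of dead leaves images. arXiv:2512.05539, 2025.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

X. Pitkow. Exact feature probabilities in images with occlusion. arXiv:1003.2950, 2010.

P. Savarese et al. Information-theoretic segmentation by inpainting error maximization. *CVPR*, 2021.

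O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 19, 2018.

L. Song, S. Vempala, J. Wilmes, and B. Xie. On the complexity of learning neural networks. *NeurIPS*, 2017.

M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. *NeurIPS*, 2021.

S. Wolf, F. A. Hamprecht, and J. Funke. Instance separation emerges from inpainting. arXiv:2003.00891, 2020.

# APPENDICES

## A Standard Results

**SR1 (Efron–Stein inequality).** If $F$ is a square-integrable function of independent variables and $F_j$ does not depend on the $j$-th, then $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$.

**SR2 (Sard's theorem and differentiation of measures).** The critical values of a $C^\infty$ map into $\mathbb R^s$ are Lebesgue null. For a finite measure $\nu$ on $\mathbb R^s$, the ratio $\nu(B(x,\varepsilon))/\varepsilon^s$ has a finite limit Lebesgue-almost everywhere as $\varepsilon\to0$. If $\nu$ is singular, the ratio tends to infinity $\nu$-almost everywhere.

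**SR3 (the sphere).** Let $v$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge3$. Then $v_1$ has density at most $\sqrt n\,(1-t^2)^{(n-3)/2}$ at $t$. Also $\mathbb Ee^{tv_1}\le e^{t^2/(2n)}$ and $\Pr(|v_1|>\rho)\le2e^{-n\rho^2/2}$. For $\rho\le1$, the sphere has a Euclidean $\rho$-net with at most $(3/\rho)^n$ points.

**SR4 (continuous LWE; Bruna et al., 2021, rescaled to radians).** Let $f\ge6\sqrt n$ and $0<\beta<1$, with $f/\beta$ polynomially bounded. Fix a uniformly random unit vector $v\in\mathbb R^n$. Consider samples $(u,\ f\langle v,u\rangle+\beta\xi \bmod 2\pi)$, with $u$ and $\xi$ standard Gaussian. If a polynomial-time algorithm distinguishes them with non-negligible advantage from samples whose second entry is uniform and independent, then GapSVP and SIVP have polynomial-factor approximations in quantum polynomial time.

## B Decoupling

**Lemma 12 (Ratios of ball masses).** *Let $P$ be a probability measure and $\nu$ a finite measure on $\mathbb R^s$, and let $j\ge1$ be an integer. Then*
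$$\int\frac{\nu(B(x,j\varepsilon))}{P(B(x,\varepsilon))}\,dP(x)\le(2j)^s\,\nu(\mathbb R^s).$$

*Proof.* By Fubini, the left side is $\int\int_{B(y,j\varepsilon)}P(B(x,\varepsilon))^{-1}\,dP(x)\,d\nu(y)$. Split $B(y,j\varepsilon)$ into $(2j)^s$ cubes of side $\varepsilon$. Each cube lies in the $\varepsilon$-ball of each of its points, so it contributes at most $1$ to the inner integral. □

### B.1 Proof of Theorem 5

*Step 1, the probability of being uncovered.* For nonempty $I\subseteq[k]$, consider the scene containing only the slots in $I$. Let $y_A(z_I)$ be its hardened image on $A$, formed with the slot maps of $\bar X$. Let $\chi_A(z_I)$ indicate that every slot of $I$ wins a feature of $A$ in this scene. This forces $|I|\le|A|$.

For $j\notin I$, let $F_j(z_I)$ be the probability, over $z_j$, that slot $j$ wins no feature of $A$ when added to this scene. Put $U_A(z_I):=\prod_{j\notin I}F_j(z_I)$. Let $I_A$ be the set of winners on $A$ in the full scene. By B1,
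$$\Pr(I_A=I\mid z_I)=\chi_A(z_I)U_A(z_I),\qquad P_A(\cdot)=\sum_I\mathbb E\big[\chi_AU_A\,\mathbf 1\{y_A\in\cdot\}\big].\tag{3}$$
Define the same objects for $A'$. Put $U:=U_A(z_{I_A})$ and $U':=U_{A'}(z_{I_{A'}})$. Both are positive almost surely, by (3).

*Step 2, a weighted product bound.* Let $G$ be the event in part 1. Sum over the disjoint values $I,I'$ of $I_A,I_{A'}$, and use $\mathbf 1\{I_A=I,\ I_{A'}=I'\}\le\chi_A(z_I)\chi_{A'}(z_{I'})$. This gives
$$\mathbb E[\mathbf 1_GUU']\le\sum_{I\cap I'=\emptyset}\mathbb E\Big[(\chi_AU_A)(z_I)\,(\chi_{A'}U_{A'})(z_{I'})\,\mathbf 1_E\big(y_A(z_I),y_{A'}(z_{I'})\big)\Big].$$
For disjoint $I,I'$, the variables $z_I$ and $z_{I'}$ are independent. So each summand is a term in the expansion of $(P_A\otimes P_{A'})(E)$ given by (3). Hence $\mathbb E[\mathbf 1_GUU']\le(P_A\otimes P_{A'})(E)$.

*Step 3, thinning.* Keep each slot independently with probability $t\in(0,1)$. The winners on $A$ in the thinned scene form the set $I$ with probability
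$$t^{|I|}\,\mathbb E\Big[\chi_A\prod_{j\notin I}(1-t+tF_j)\Big]\ \ge\ t^{|A|}\,\mathbb E\big[\chi_AU_A^t\big],$$
since $1-t+tF\ge F^t$. These probabilities sum to at most $1$. With (3),
$$\mathbb E\,U^{t-1}=\sum_I\mathbb E[\chi_AU_A^t]\le t^{-|A|}.$$
Likewise $\mathbb E\,U'^{\,t-1}\le t^{-|A'|}$.

*Step 4, proves (1).* Take $t=(1-3a)/(1-a)$, so that $(1-t)(1-a)/2=a$. Then
$$\mathbf 1_G=(\mathbf 1_GUU')^a\,(U^{t-1})^{(1-a)/2}\,(U'^{\,t-1})^{(1-a)/2}.$$
Hölder's inequality with Steps 2 and 3 gives part 1. For $a=1/4$ the constant is $3^{3r/8}\le2^r$.

*Step 5, proves (2).* If $S$ is mixed, Sep holds for at least one of its fewer than $2^r$ cuts $(A,A')$. Fix a cut, and put $\Pi:=P_A\otimes P_{A'}$ and $E:=\{m_S>\Gamma m_Am_{A'}\}$. Since $m_A(x)m_{A'}(x)=\Pi(B(x_S,\varepsilon))$, Lemma 12 and Markov's inequality give $\Pi(E)\le2^r/\Gamma$. Part 1 and a union bound give $4^r(2^r/\Gamma)^{1/4}\le5^r\Gamma^{-1/4}$.

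*Step 6, proves (3).* Let $z_1,z_2$ be uniform on $[0,1]$ and $g_{i,l}=2i+z_i$. Fix $0<b<1$. On the two features of $A$, give slots 1 and 2 the scores $(z_1+b,\ z_2)$ and $(-z_1+b,\ -z_2)$. Up to a null set, slot 1 wins both exactly when $|z_1-z_2|<b$. Define $A'$ in the same way with the slots exchanged.

Let $E$ say that $A$ shows only slot 1, that $A'$ shows only slot 2, and that the two displayed latents differ by less than $b$. The left side of part 1 is at least $b$, while $(P_A\otimes P_{A'})(E)\le(2b)^3$. Let $b\to0$. □

### B.2 Proof of Corollary 6

*Step 1, proves (1).* By Fatou's lemma and Theorem 5 (2), a set $S$ is both mixed and bound with probability at most $5^{|S|}\Gamma^{-1/4}$, for every $\Gamma$. There are finitely many sets.

*Step 2, circuits are bound.* A *circuit* is a minimal subset of $O_i(\mathbf z)$ with linearly dependent gradients. It has at least two features. Fix $i$ and $S$, and let $\nu$ be the law of $X_S$ restricted to the event that $S$ is a circuit of slot $i$.

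This measure lives on the critical values of $(g_{i,l})_{l\in S}$. By SR2, $m_S/\varepsilon^{|S|}\to\infty$ $\nu$-almost everywhere. For a nonempty proper subset $A$, the map $(g_{i,l})_{l\in A}$ is a submersion on this event. So the marginal of $\nu$ on $A$ is absolutely continuous, and by SR2 $m_A/\varepsilon^{|A|}$ stays bounded $\nu$-almost everywhere. Hence $S$ is bound almost surely on the event.

*Step 3, proves (2).* Suppose no circuit crosses a split $O_i(\mathbf z)=T\sqcup T'$. Then the union of a basis of $T$ and a basis of $T'$ is independent, so the two ranks sum to at most $n_i$. This contradicts irreducibility. So the circuits connect $O_i(\mathbf z)$. □

## C Proof of Theorem 7

*Step 1, the image is close to its hardening.* Fix $l$ and condition on $w_l=i$ and on $z_i$. The other latents remain independent, since each is separately conditioned to lose to slot $i$. For $j\ne i$, let $X_l^{(j)}$ be $X_l$ with the terms of slot $j$ deleted from the sums. For a softmax mask and for LSE, respectively,
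$$X_l-X_l^{(j)}=\frac{p_{j,l}}{1-p_{j,l}}(g_{j,l}-X_l),\qquad X_l-X_l^{(j)}=-\frac1\tau\log(1-p_{j,l}).$$
A loser has $p_{j,l}\le\frac12$. So SR1, averaged over the conditioning, gives $\mathbb E(X_l-\bar X_l)^2\le\lambda^2$. Hence $\mathbb E|Y_l-\bar X_l|\le\lambda+\zeta$. Also $\operatorname{Var}\bar X_l\le c^2$.

*Step 2, the test.* Let $H\ge1$ be chosen below, and put $C:=\max\{513H^7,\ H^2(3\sqrt H)^r\}$. Round each observed feature to the nearest multiple of $\varepsilon$, and call the result $\tilde Y$. For $T\subseteq S$, let $\hat m_T$ be the fraction of rounded training images within $3\varepsilon$ of the rounded fresh image on $T$. Let $\tilde m_T$ be its expectation given the fresh image. Form $\widehat{\mathrm{Coh}}$ from the $\hat m_T$ as in Definition 3, with $0/0=0$. Accept if $\widehat{\mathrm{Coh}}>32H^5$.

*Step 3, exceptional events.* Call an image *corrupted* if $\|Y_S-\bar X_S\|_\infty>\varepsilon/2$. By Step 1 this has probability at most $2r/H$. An uncorrupted image has $\|\tilde Y_S-\bar X_S\|_\infty\le\varepsilon$. Let $\nu_T$ and $\tilde\nu_T$ be the laws of $\bar X_T$ and $\tilde Y_T$ restricted to corrupted images. Put $m_0:=H^{-1}\lceil2c\sqrt H/\varepsilon\rceil^{-r}$.

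For the fresh image, each of the following has probability $O_r(1/H)$.

- It is corrupted.
- Some $T$ has $\nu_T(B(\bar X_T,\varepsilon))>m_T/2$.
- Some $T$ has $(P_T+\tilde\nu_T)(B(\bar X_T,5\varepsilon))>Hm_T$.
- $m_S<m_0$.

The second and third bounds follow from Lemma 12 and Markov's inequality. For the fourth, Chebyshev's inequality puts $\bar X_S$ in a fixed cube of side $2c\sqrt H$ except with probability $r/H$. Split that cube into $\lceil2c\sqrt H/\varepsilon\rceil^r$ cubes of side at most $\varepsilon$. Those of mass below $m_0$ have total mass at most $1/H$.

*Step 4, the estimates.* Outside these events, the triangle inequality gives $m_T/2\le\tilde m_T\le Hm_T$ for all $T$, and $m_T\ge m_S\ge m_0$. Since $N\ge H/m_0$, Chebyshev's inequality gives $|\hat m_T-\tilde m_T|\le\tilde m_T/2$ for all $T$, except with probability $8\cdot2^r/H$. Then $m_T/4\le\hat m_T\le2Hm_T$, so
$$\frac{\mathrm{Coh}_\varepsilon}{16H^2}\le\widehat{\mathrm{Coh}}\le32H\,\mathrm{Coh}_\varepsilon .$$

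*Step 5, the error.* A set with $\mathrm{Coh}_\varepsilon\ge C$ is now accepted. An accepted set has $\mathrm{Coh}_\varepsilon>H^4$, and by Theorem 5 (2) the probability that this holds while $S$ is mixed is at most $5^r/H$. The total error is $O_r(1/H)$. Choose $H$ to be a large enough multiple of $1/\eta$. □

## D Proof of Theorem 9

In Appendices D and E, $|\cdot|$ is the Euclidean norm. Write $q_i:=Qe_i$, so that $z_i=\langle q_i,u\rangle$. Let $\mathbb E_J$ denote expectation under (2). Let $\mathbb E_0$ denote expectation under the *null law* $P_0$, in which $u\sim\mathcal N(0,I_k)$ and $\theta$ is independent and uniform.

**Lemma 13 (A fixed statistic almost never sees the frame).** *Under the conditions of parts 3 and 4, for every $\pi$ and every real $\varphi\in L^2(P_0)$, the average over $J$ of $(\mathbb E_J\varphi-\mathbb E_0\varphi)^2$ is at most $\Delta\,\mathbb E_0\varphi^2$, where $\Delta\le7k\,e^{-\kappa+\kappa^2/k}$.*

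*Proof. Step 1, the correlation kernel.* $P_0$ is invariant under permuting the phases, so take $\pi$ to be the identity. The Fourier series of the wrapped Gaussian gives the bounded likelihood ratio
$$L_J(u,\theta)=\sum_{j\in\mathbb Z^k}e^{-\beta^2|j|^2/2}\,e^{\mathrm i\langle j,\theta\rangle-\mathrm i\omega\langle Qj,u\rangle}.$$
Integrating first in $\theta$ and then in $u$,
$$K(J,J'):=\mathbb E_0(L_J-1)(L_{J'}-1)=\sum_{j\ne0}\exp\Big(-\beta^2|j|^2-\tfrac12\gamma^2|Jj-J'j|^2\Big)\ge0 .$$

*Step 2, its row means.* For uniform $J'$, the vector $J'j$ has length $|j|$ and is orthogonal to $j$. Its law is invariant under the orthogonal maps fixing $j$, so it is uniform on that sphere. The fixed vector $Jj$ lies on the same sphere. Hence $|Jj-J'j|^2$ has the law of $2|j|^2V$, where $V=1-v_1$ and $v$ is uniform on the unit sphere of $\mathbb R^{k-1}$. With $\Theta(a):=\sum_{n\in\mathbb Z}e^{-an^2}$, every row of $K$ has mean
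$$\Delta:=\mathbb E\big[\Theta(\beta^2+\gamma^2V)^k-1\big].$$

*Step 3, from row means to statistics.* Put $D(J):=\mathbb E_0[\varphi(L_J-1)]$, and let $\|D\|^2$ be the average of $D^2$. By Cauchy–Schwarz,
$$\|D\|^4=\Big(\mathbb E_0\Big[\varphi\int D(J)(L_J-1)\,dJ\Big]\Big)^2\le\mathbb E_0\varphi^2\iint D(J)D(J')K(J,J')\,dJ\,dJ'.$$
Since $K$ is symmetric and nonnegative and $2D(J)D(J')\le D(J)^2+D(J')^2$, the double integral is at most $\Delta\|D\|^2$. So $\|D\|^2\le\Delta\,\mathbb E_0\varphi^2$.

*Step 4, large $V$.* $\Theta$ is decreasing, so we may replace $\gamma^2$ by $\kappa$ in bounding $\Delta$. For $a\ge1$ we have $\Theta(a)\le1+3e^{-a}$. Where $\kappa V\ge\log(3k)$, the integrand is therefore at most $\exp(3ke^{-\kappa V})-1\le6ke^{-\kappa V}$. By SR3, this region contributes at most $6k\,e^{-\kappa+\kappa^2/k}$.

*Step 5, small $V$.* In the remaining region $V<1/100$. For all $a>0$ we have $\Theta(a)\le1+\sqrt{\pi/a}$, so
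$$\Theta(\beta^2+\kappa V)^k\le(3/\beta)^4\big(1+\sqrt{\pi/(\kappa V)}\big)^{k-4}.$$
By SR3, the density of $V$ at $y$ is at most $\sqrt k\,(2y)^{(k-4)/2}$. As $\kappa\ge200$, the region contributes at most
$$\sqrt k\,(3/\beta)^4\Big(\sqrt{2/100}+\sqrt{2\pi/\kappa}\Big)^{k-4}\le3^8\sqrt k\,e^{k/2}\,3^{-k}.$$
For large $k$ this is at most $ke^{-k/2}\le ke^{-\kappa}$. Adding Step 4 gives the bound on $\Delta$. □

*Proof of Theorem 9. Step 1, a moment identity.* For every $v\in\mathbb R^k$,
$$\mathbb E_J\cos\big(\theta_{\pi(i)}-\langle v,u\rangle\big)=e^{-\beta^2/2}\,e^{-|\omega q_i-v|^2/2}.\tag{4}$$

*Step 2, proves (1).* For each phase, maximise the empirical version of (4) over $v=\omega v'$, with $v'$ in a $\delta/(4\omega)$-net of the unit sphere. The mean at the net point nearest $q_i$ exceeds the mean at any point with $|v'-q_i|\ge\delta/\omega$ by a constant times $\delta^2$. Hoeffding's inequality and a union bound over at most $k(12\omega/\delta)^k$ statistics show that the stated number of images gives $|v'-q_i|\le\delta$ for every phase. The predictor $\langle v',u\rangle$ has error $|v'-q_i|^2$.

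*Step 3, proves (2).* Use the tolerance $t=\delta e^{-(\gamma+3)^2/2}/(10\sqrt k)$. For each phase, query (4) at $v=\omega\cos\alpha\,e_b$ for all $b\in[k]$, and keep the $v$ with the largest answer. For $b=i$ we have $|\omega q_i-v|=\gamma$, and the value of (4) is at least $4t$. So the kept value is at least half of that one, and $y:=\omega q_i-v$ has $|y|\le\gamma+2$.

Now query (4) at $v+e_b$ for all $b$. The ratio of this value to the value at $v$ is $e^{y_b-1/2}$. All these values are at least $e^{-1/2}e^{-(\gamma+3)^2/2}$, so the answers determine each $y_b$ within $\delta/\sqrt k$. This determines $q_i$ within $\delta$. There are $2k^2$ queries, which gives the stated cost.

*Step 4, the null run.* Answer each query $\varphi$ by $\mathbb E_0\varphi$ whenever that is within the tolerance, and truthfully otherwise. Fix the learner's random choices, and consider the run in which every answer is the null one. Its queries and output do not depend on $J$ or $\pi$. By Lemma 13 and Markov's inequality, the actual run differs from it with probability at most $\Delta n/t^2\le7/k$. Note also that $\Delta\le7ke^{-\kappa/2}\le k^{-7}$.

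*Step 5, proves (4).* Apply Lemma 13 to the test produced by the null run. Averaged over $J$, its acceptance probability is within $\sqrt\Delta\le1/k$ of its null value. With Step 4, the actual acceptance probability is within $8/k$ of a number that does not depend on $\pi$.

*Step 6, the correlations of a predictor.* Let $h$ be one of the outputs of the null run. Clipping $h$ to $[-k,k]$ increases its error by at most $4\,\mathbb E[z_i^2\,\mathbf 1\{|z_i|>k\}]\le1/k$, so assume $|h|\le k$. Put $v:=\mathbb E_J[hu]$ and $v_0:=\mathbb E_0[hu]$.

Lemma 13, applied to each coordinate, bounds the average of $|v-v_0|^2$ by $k^3\Delta$. So $|v-v_0|\le1/k$ for all $k$ outputs, except with probability $k^6\Delta\le1/k$.

The vector $v_0$ does not depend on $J$, and $Je_i$ is uniform on the unit sphere of $e_i^\perp$. Put $\rho:=3\sqrt{(\log k)/k}$. By SR3, $|\langle Je_i,v_0\rangle|\le\rho|v_0|$ for all $i$ and all outputs, except with probability $1/k$.

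*Step 7, proves (3).* Let $\sigma^2:=\mathbb E_Jh^2$. The coordinates of $u$ are orthonormal, so $|v|\le\sigma$ by Bessel's inequality. Outside the exceptional events,
$$|\mathbb E_J[hz_i]|=|\cos\alpha\,v_i+\sin\alpha\,\langle Je_i,v\rangle|\le(\cos\alpha+\rho)\sigma+2/k.$$
Hence
$$\mathbb E_J(h\pm z_i)^2\ge\sigma^2-2(\cos\alpha+\rho)\sigma+1-4/k\ge\sin^2\alpha-3\rho-4/k .$$
With the clipping error, this gives the stated bound for large $k$. The exceptional probabilities sum to at most $9/k$. □

## E Proof of Theorem 10

*Step 1, a random instance.* Take $J$ uniform and $\pi$ the identity. Let $W$ have independent uniform unit rows $v_1,\dots,v_k$, so that $\|W\|_{\mathrm{op}}\le\sqrt k$. Put $\rho:=k^{-a-1/2}$ and $M:=(Q^\top+\rho W)^{-1}$. Then $\|M-Q\|_{\mathrm{op}}\le2k^{-a}$, and $u=M\mathbf z$ is standard Gaussian. Since $\omega\rho=6\sqrt k$,
$$z_i=\langle q_i,u\rangle+\rho\langle v_i,u\rangle,\qquad\theta_i=\omega\langle q_i,u\rangle+\psi_i,\qquad\psi_i:=6\sqrt k\,\langle v_i,u\rangle+\beta\xi_i\pmod{2\pi}.$$

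*Step 2, a distinguisher.* Suppose we receive samples $(u,\psi)$, where $\psi$ is either as in Step 1 or uniform and independent of $u$. Draw $J$, form $\theta=\omega Q^\top u+\psi$, and run the learner on the resulting images. Clip its predictor $h$ to $[-k,k]$. On further samples, estimate $\mathbb E(h\pm\langle q_i,u\rangle)^2$ for all $i$ and both signs. Each squared error has variance $O(k^4)$, so polynomially many samples give accuracy $\delta/8$ with probability $1-o(1)$. Accept if some estimate is below $\sin^2\alpha-\delta/2$.

*Step 3, its advantage.* In the first case, $z_i-\langle q_i,u\rangle$ has $L^2$ norm $\rho=o(1)$. So we accept with probability at least $\delta-o(1)$.

In the second case the images have law $P_0$ whatever $J$ is, so $h$ is independent of $J$. Steps 6 and 7 of the proof of Theorem 9 apply with $v=v_0$. With probability $1-o(1)$, all the errors are at least $\sin^2\alpha-o(1)$, and we reject.

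*Step 4, a hybrid argument.* Replace $\psi_1,\dots,\psi_k$ by uniform angles one at a time. Given a challenge from SR4, choose a uniform position $i$ and use the challenge as $(u,\psi_i)$. Fill the earlier positions with uniform angles, and the later ones using freshly drawn secrets. This distinguishes the challenge with advantage at least $(\delta-o(1))/k$. A challenge in odd dimension $k-1$ is first padded with an independent Gaussian coordinate and rotated at random. SR4 gives the conclusion. □

## F Proof of Theorem 11

*Step 1, proves (1).* By (1), $\lambda\le2c/(4Cq)=\varepsilon/(2C)$. So $\lambda+\zeta\le\varepsilon/C$, and Theorem 7 applies.

*Step 2, helix decoders are admissible.* Take $\tau=\mu\ge\frac12\log k$ and $\beta=k^{-2}$. Then $\cos^2\alpha\ge\frac12$, so $\mathbb EX_l^2\le2p^2$ for every feature. Also $\frac1k\sum_{j\ne w_l}\mathbb Eg_{j,l}^2\le1$. Hence B1 to B3 hold with $c=3p$. The noise satisfies $\zeta\le p\beta\le\varepsilon/(2C)$ for large $k$, because $\varepsilon=3p/q\ge3p/k$.

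*Step 3, their objects cohere.* Let $S$ consist of ramp 1 and the cosine feature of pair 1. If $\pi(1)\neq1$, then $S$ is always mixed. If $\pi(1)=1$, then $\bar X_S=p\,(z_1,\cos\omega z_1)$, since the losers have mean zero.

In the second case, put $\varepsilon':=\varepsilon/p=3/q$. For $\omega\ge1$, the angle $\omega z_1\bmod2\pi$ has density at most $1$. So with probability at least $1-\eta$, $|z_1|$ is bounded and $\cos\omega z_1$ is bounded away from $\pm1$, by constants depending only on $\eta$. On this event and for large $k$, both one-feature masses are $O_\eta(\varepsilon')$. Moving $z_1$ by at most $\varepsilon'/\omega$ moves both features by at most $\varepsilon$, so $m_S$ is at least a constant times $\varepsilon'/\omega$. Hence $\mathrm{Coh}_\varepsilon\ge c_\eta\,q/\omega$ for some $c_\eta>0$.

Choose $\omega:=c_\eta q/C$, which is at least $1$ for large $k$. A test that solves binding must then accept with probability at least $1-2\eta$ when $\pi(1)=1$, and at most $\eta$ otherwise.

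*Step 4, proves (2).* The bounds on $\mu$ give
$$\gamma^2\ge\tfrac12\,\omega^2k\,e^{-2\mu}\ge\frac{c_\eta^2}{2C^2}\,e^{2t_k}\log k .$$
So $\kappa/\log k\to\infty$, and $k^{-2}e^{\kappa-\kappa^2/k}\ge k^{-2}e^{\kappa/2}$ exceeds every polynomial in $k$. By Theorem 9 (4), the two acceptance probabilities in Step 3, averaged over $J$, differ by at most $16/k$. They must differ by at least $1-3\eta\ge0.7$, a contradiction. □
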